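\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Cluster Preservation in $k$-Mixup via Chains of Short Matches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$k$-mixup is a regularization method that pairs two batches of $k$ training points by optimal transport and interpolates each pair. Its main geometric guarantee, due to Greenewald, Gu, Yurochkin, Solomon and Chien, says that for large $k$ the matches between two clusters join the parts of those clusters that face each other. We prove this from the law of large numbers and one cyclic exchange of partners, without counting the cross-cluster matches. For connected clusters the argument replaces the original tolerance by an arbitrary $\epsilon>0$. For disconnected clusters it gives the original tolerance when cluster size means diameter, and we show that the statement is false when it means circumradius. We also give short proofs of the two other theorems in the main text of that paper, on the fraction of cross-cluster matches and on the expansion of the loss.
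\end{abstract}

\section{Introduction}

Mixup \citep{zhang2018} enlarges a training set with convex combinations of randomly paired examples. A random pair can lie far apart, and the segment joining it can run through regions where the interpolated label is wrong. The $k$-mixup method of \citet{greenewald2023}, cited below as GGYSC, instead pairs two batches of size $k$ at the least total squared distance.

The main text of GGYSC contains three theorems. We take the main one to be their Theorem 3.5, which locates the matches that cross between two clusters. Its published proof shows that the points near the gap outnumber the cross-cluster matches, and then weighs the competing claims of cross-cluster and within-cluster pairs on those points. The first step needs a bound on the number of cross-cluster matches. GGYSC supply one through their Lemma 3.3 and Theorem 3.4, under a separation hypothesis that Theorem 3.5 does not make.

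Neither step is needed. Near every point of the support there is a very short match. Passing partners along a chain of such matches moves a point through a cluster in $n$ steps of cost $O(n^{-2})$ each. Travel inside a cluster is thus almost free, so no optimal match can cost much more than the shortest jump across the gap. This note contains the following.
\begin{itemize}
\item Main result:
\begin{itemize}
\item We prove GGYSC Theorem 3.5, with every $\epsilon>0$ for connected clusters (Section \ref{sec:closest}). The whole proof is in supplement Sections \ref{supp:short} and \ref{supp:closest}.
\end{itemize}
\item Companion results, neither of which is used for the main one:
\begin{itemize}
\item We prove GGYSC Theorem 3.4 with an explicit constant, avoiding their Lemma 3.3, which fails for three clusters (Section \ref{sec:count}).
\item We derive GGYSC Theorem 4.1 from one symmetry and a Taylor expansion in one variable (Section \ref{sec:reg}).
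\end{itemize}
\end{itemize}

\textbf{Related works.}
That no cyclic exchange improves an optimal coupling is the classical principle of \emph{cyclical monotonicity} (e.g.\ \citealp{gangbo1996}). Comparing empirical measures cell by cell is also classical \citep{dudley1969}.

The closest argument to ours is that of \citet[Theorem 1.2]{jylha2015}, who extend an $L^\infty$ estimate of \citet{bouchitte2007}. They bound the longest displacement of an optimal plan by comparing it with a chain in the support, and the chain idea should be credited to this line of work. Their theorem requires every two points to be joined by a chain cheaper than the direct move. This fails for the closest points of two clusters, so we use chains that contain one long step. \citet{wolansky2014} shows that, to first order, the cost of perturbing a measure with disconnected support is governed by the gaps between its components. That result concerns total cost, whereas we must control every individual match. We know of no proof of GGYSC Theorem 3.5 other than the original.

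The expansion of the loss for $k=1$ is due to \citet{zhang2020}. The reweighting that we use to remove the mixed labels appears in \citet[Theorem 1]{archambault2019} for any symmetric pairing; see also \citet[Proposition 1]{shimada2019}. Section \ref{sec:reg} only applies these ideas to $k$-mixup.

\section{Matching Batches}

\textbf{Optimal matchings.}
Take two batches of $k$ points in $\R^d$. An optimal matching is a bijection between them that minimizes the average squared distance between partners, and $W^2$ denotes the minimum. A \emph{match} is one of its $k$ pairs $(u,v)$, with $u$ from the first batch, and its \emph{length} is $\|u-v\|$. In Section \ref{sec:cluster} all $2k$ points are independent draws from one distribution, and the results hold for every optimal matching. ``With high probability'' means with probability tending to $1$ as $k\to\infty$.

\textbf{$k$-mixup.}
In Section \ref{sec:reg} the batches are independent uniform $k$-subsets of a training set $\{(x_i,y_i)\}_{i=1}^N$, matched according to their features $x_i$. Ties between optimal matchings are broken symmetrically in the two batches, for instance uniformly at random; GGYSC use this symmetry implicitly. Let $(I,J)$ be the training indices of a uniformly chosen match, and let $\lambda\sim\beta(\alpha,\alpha)$ be independent of them. The $k$-mixup loss is
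\[
\mathcal{E}^{mix}_k(f)=\E\,\ell\big(f(\lambda x_I+(1-\lambda)x_J),\ \lambda y_I+(1-\lambda)y_J\big).
\]
The index $I$ is uniform on $\{1,\dots,N\}$. The law of $x_J$ given $I=i$ is the distribution $\mathcal{D}_i$ of GGYSC, Equation 1.

\section{Cluster Structure Preservation}\label{sec:cluster}

We first show where the cross-cluster matches lie, and then how many there are.

\subsection{Location of cross-cluster matches}\label{sec:closest}

The only probabilistic input is that short matches occur everywhere.

\begin{lemma}\label{lem:short}
Let the data distribution have compact support $\cS$, and fix $\delta>0$. With high probability, for every $z\in\cS$ there is a match with both endpoints within $\delta$ of $z$.
\end{lemma}

The proof (supplement Section \ref{supp:short}) observes that the average cost tends to zero while each small ball holds a positive fraction of the points. One exchange along a chain of these matches then gives the main theorem (supplement Section \ref{supp:closest}):

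\begin{theorem}[cf.\ GGYSC Theorem 3.5]\label{thm:closest}
Let $A,B\subset\R^d$ be disjoint compact sets with smooth boundaries, at distance $D$ from each other. Draw both batches from a density that is positive on $A\cup B$ and zero elsewhere. Put
\[
A_\epsilon=\{x\in A:\mathsf{d}(x,B)<(1+\epsilon)D\},\qquad
B_\epsilon=\{x\in B:\mathsf{d}(x,A)<(1+\epsilon)D\}.
\]
Assume one of the following:
\begin{itemize}
\item[(a)] $A$ and $B$ are connected, and $\epsilon>0$ is any fixed number;
\item[(b)] $\epsilon=R^2/D^2$, where $R$ is the larger of the diameters of $A$ and $B$.
\end{itemize}
Then, with high probability, every match between $A$ and $B$ has length less than $(1+\epsilon)D$, and so has one endpoint in $A_\epsilon$ and the other in $B_\epsilon$.
\end{theorem}

GGYSC state the conclusion on endpoints for $\epsilon=\max(R_A,R_B)^2/D^2$, where $R_A,R_B$ are the radii of the clusters. They do not define the radius or say whether a cluster is connected. For connected clusters, case (a) contains their statement under any definition of radius. It is also best possible, since no cross-cluster match is shorter than $D$. For clusters in several pieces, case (b) is their statement with $R_A,R_B$ read as the largest within-cluster distances. If clusters may be disconnected and $R_A,R_B$ are the radii of the smallest enclosing balls, the statement is false (supplement Section \ref{supp:split}).

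\subsection{Number of cross-cluster matches}\label{sec:count}

For well-separated clusters, an optimal matching cannot send points around a cycle of clusters. The clusters can therefore be numbered so that all crossings go upward, and adding up the changes in cluster number bounds the number of crossings (supplement Section \ref{supp:count}):

\begin{theorem}[cf.\ GGYSC Theorem 3.4]\label{thm:count}
Let the data distribution be supported in $m$ balls of radius at most $\Delta$, at pairwise distance at least $2\Delta>0$, with masses $p_1,\dots,p_m$. The expected fraction of matches that join different balls is at most
\[
(m-1)\,(2k)^{-1/2}\sum_{i=1}^m\sqrt{p_i(1-p_i)}.
\]
\end{theorem}

This is the $O(\cdot)$ bound of GGYSC with implied constant $m-1$. Their proof gives the constant $1$, but it rests on a count that fails for $m\ge3$. No constant below $\sqrt{2/\pi}\,(m-1)$ is valid (supplement Section \ref{supp:line}).

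\section{Regularization Expansion}\label{sec:reg}

We now consider losses $\ell(f(x),y)=h(f(x))-yf(x)$, with $h$ and $f$ real-valued and twice differentiable. Write $\mathcal{E}^{std}=\frac1N\sum_i\ell(f(x_i),y_i)$ and $c_j=\E_{\lambda\sim\beta(\alpha+1,\alpha)}[(1-\lambda)^j]$.

\begin{theorem}[GGYSC Theorem 4.1]\label{thm:reg}
There is a function $\phi$ with $\lim_{a\to0}\phi(a)=0$ such that
\[
\mathcal{E}^{mix}_k(f)=\mathcal{E}^{std}+\mathcal{R}_1+\mathcal{R}_2+\mathcal{R}_3
+\E_{\lambda\sim\beta(\alpha+1,\alpha)}\big[(1-\lambda)^2\phi(1-\lambda)\big],
\]
where
\begin{align*}
\mathcal{R}_1&=\frac{c_1}{N}\sum_{i=1}^N\big(h'(f(x_i))-y_i\big)\,\nabla f(x_i)^T\,\E_{r\sim\mathcal{D}_i}[r-x_i],\\
\mathcal{R}_2&=\frac{c_2}{2N}\sum_{i=1}^N h''(f(x_i))\,\nabla f(x_i)^T\,\E_{r\sim\mathcal{D}_i}\big[(r-x_i)(r-x_i)^T\big]\,\nabla f(x_i),\\
\mathcal{R}_3&=\frac{c_2}{2N}\sum_{i=1}^N\big(h'(f(x_i))-y_i\big)\,\E_{r\sim\mathcal{D}_i}\big[(r-x_i)^T\nabla^2f(x_i)(r-x_i)\big].
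\end{align*}
\end{theorem}

The proof is in supplement Section \ref{supp:reg}. Optimal transport enters only through the fact that $(I,J)$ and $(J,I)$ have the same law. Using this directly removes the sums over subsets, the auxiliary Bernoulli variable and the conjugacy step of the original proof.

\section{Conclusions and Future Work}

For large batches, the matches between two connected clusters are almost as short as the gap allows, because squared distance makes many small moves cheaper than one large move. The proof needs no count of these matches, no condition on the size of the gap, and no convergence rate for empirical measures. Like the original statement, Theorem \ref{thm:closest} is asymptotic. Useful bounds at the batch sizes of practice, such as $k=16$, would require further assumptions and are not addressed here.

\appendix

\section{Proof of Lemma \ref{lem:short}}\label{supp:short}

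First, $W^2\to0$ in probability. Given $\eta>0$, cut $\cS$ into finitely many Borel cells of diameter at most $\eta$. Pair the batches inside each cell as far as possible, and pair the leftover points arbitrarily. By the law of large numbers the leftover fraction tends to $0$. Since $\cS$ is bounded, $W^2\le2\eta^2$ with high probability.

Now cover $\cS$ by finitely many open balls of radius $\delta/3$ centered in $\cS$. Each has positive mass, so for some $c>0$, with high probability each holds at least $ck$ points of the first batch. With high probability we also have $W^2<c\delta^2/9$. Each ball then holds a point whose match is shorter than $\delta/3$, and both endpoints of that match are within $\delta$ of every point of the ball. \qed

\section{Proof of Theorem \ref{thm:closest}}\label{supp:closest}

Work on the event of Lemma \ref{lem:short} for $\cS=A\cup B$, with a $\delta$ chosen below that depends only on $A$, $B$ and $\epsilon$. We claim that for every match $(u,v)$ and every chain $u=z_0,z_1,\dots,z_t=v$ in $\cS$,
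\begin{equation}\label{eq:chain}
\|u-v\|^2\le\sum_{j=1}^t\big(\|z_j-z_{j-1}\|+2\delta\big)^2 .
\end{equation}
For $0<j<t$ pick a match $(u_j,v_j)$ within $\delta$ of $z_j$, and put $(u_0,v_0)=(u_t,v_t)=(u,v)$. If matches $0,\dots,t-1$ are distinct, giving each $u_{j-1}$ the new partner $v_j$ produces another matching. It cannot be cheaper, and the cost it replaces includes $\|u-v\|^2$, so
\[
\|u-v\|^2\le\sum_{j=1}^t\|u_{j-1}-v_j\|^2 .
\]
If a match is repeated, first cut out the loop between its two occurrences; this only discards terms on the right. The triangle inequality now gives (\ref{eq:chain}).

Fix $a\in A$ and $b\in B$ with $\|a-b\|=D$. Let $(u,v)$ be a cross-cluster match, with $u\in A$ and $v\in B$; the other direction is symmetric.

\textbf{Case (a).} There is a constant $L$ such that any two points of one cluster are joined inside it by a path of length at most $L$.\footnote{A compact set with smooth boundary is covered by finitely many relatively open patches, each a Lipschitz image of a ball or half-ball. If the set is connected, any two points are linked through a sequence of distinct, consecutively overlapping patches, and each patch contributes a bounded length.} Go from $u$ to $a$ in $n$ steps of length at most $L/n$, jump to $b$, and go on to $v$ in $n$ more such steps. With $\delta=1/n$, inequality (\ref{eq:chain}) gives
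\[
\|u-v\|^2\le\Big(D+\frac2n\Big)^2+\frac{2(L+2)^2}{n}.
\]
This is less than $(1+\epsilon)^2D^2$ for a large enough fixed $n$.

\textbf{Case (b).} The chain $u,a,b,v$ gives $\|u-v\|^2\le(D+2\delta)^2+2(R+2\delta)^2$. For small $\delta$ this is less than $D^2+2R^2+R^4/D^2=(1+\epsilon)^2D^2$.

In both cases $\mathsf{d}(u,B)$ and $\mathsf{d}(v,A)$ are at most $\|u-v\|<(1+\epsilon)D$, so $u\in A_\epsilon$ and $v\in B_\epsilon$. \qed

\section{Proof of Theorem \ref{thm:count}}\label{supp:count}

Draw an arrow from one ball to another whenever a match starts in the first and ends in the second. Suppose the arrows contain a cycle, realized by distinct matches $(u_1,v_1),\dots,(u_t,v_t)$ with $v_j$ and $u_{j+1}$ in the same ball (indices modulo $t$). These matches have length at least $2\Delta$, while pairing $u_{j+1}$ with $v_j$ gives lengths at most $2\Delta$. By optimality all these lengths equal $2\Delta$. Then each segment $u_jv_j$ is the shortest one between two balls, hence normal to both, and each $v_ju_{j+1}$ is a diameter. The closed polygon $u_1v_1u_2v_2\cdots$ therefore never changes direction, which is impossible.

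So the balls can be numbered $1,\dots,m$ with every arrow going upward. Let $r_i$ and $s_i$ count the points of the first and second batch in ball $i$. A cross-cluster match raises the ball number by at least $1$, and any other match leaves it unchanged. As $\sum_i(s_i-r_i)=0$, the number of cross-cluster matches is at most
\[
\sum_i i\,(s_i-r_i)=\sum_i\Big(i-\frac{m+1}{2}\Big)(s_i-r_i)\le\frac{m-1}{2}\sum_i|s_i-r_i| .
\]
Finally, as in GGYSC, $s_i-r_i$ has mean $0$ and variance $2kp_i(1-p_i)$, so $\E|s_i-r_i|\le\sqrt{2kp_i(1-p_i)}$. Take expectations and divide by $k$. \qed

\section{Proof of Theorem \ref{thm:reg}}\label{supp:reg}

Put $w=x_J-x_I$, $\tilde x=\lambda x_I+(1-\lambda)x_J$ and $G(a)=\E\,\ell(f(x_I+aw),y_I)$. Exchanging the batches reverses every match. Hence $(I,J,\lambda)\mapsto(J,I,1-\lambda)$ preserves the joint law, and it also fixes $\tilde x$. Since $\ell$ is affine in the label,
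\[
\mathcal{E}^{mix}_k(f)=\E\big[\lambda\,\ell(f(\tilde x),y_I)+(1-\lambda)\,\ell(f(\tilde x),y_J)\big]
=\E\big[2\lambda\,G(1-\lambda)\big]
=\E_{\lambda\sim\beta(\alpha+1,\alpha)}\,G(1-\lambda).
\]
The last step holds because $2\lambda$ times the $\beta(\alpha,\alpha)$ density is the $\beta(\alpha+1,\alpha)$ density.

The function $G$ is a finite sum of twice differentiable functions, so $G(a)=G(0)+aG'(0)+\frac{a^2}{2}G''(0)+a^2\phi(a)$ with $\phi(a)\to0$ as $a\to0$. Here $G(0)=\mathcal{E}^{std}$, and the chain rule gives
\begin{align*}
G'(0)&=\E\big[(h'(f(x_I))-y_I)\,\nabla f(x_I)^Tw\big],\\
G''(0)&=\E\big[h''(f(x_I))\,(\nabla f(x_I)^Tw)^2+(h'(f(x_I))-y_I)\,w^T\nabla^2f(x_I)\,w\big].
\end{align*}
Conditioning on $I$ shows that $c_1G'(0)=\mathcal{R}_1$ and $\frac{c_2}{2}G''(0)=\mathcal{R}_2+\mathcal{R}_3$. \qed

\section{Necessity of the Hypotheses and Constants}

The examples here are not used in the proofs above.

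\subsection{Disconnected clusters}\label{supp:split}

In the plane take $a=(0,0)$, $a'=(-1,5)$, $b=(10,0)$ and $b'=(11,5)$. Write $[z]$ for the closed disc of a small fixed radius $\rho$ about $z$. Let $A=[a]\cup[a']$ and $B=[b]\cup[b']$, with the uniform density. Let $\epsilon=R^2/D^2$, where $R$ is now the common circumradius of $A$ and $B$. As $\rho\to0$ we have $D\to10$ and $R^2\to26/4$, so $(1+\epsilon)D\to10.65$. The distances from $[a']$ to $B$ and from $[b']$ to $A$ tend to $12$. For small $\rho$, the discs $[a']$ and $[b']$ therefore miss $A_\epsilon\cup B_\epsilon$.

Consider the event that the first batch has more points than the second in $[a']$, more in $A$, and fewer in $[b']$. Divided by $\sqrt k$, these three differences converge in law to a nondegenerate centered Gaussian vector, so the probability of the event has a positive limit.

On this event, suppose no cross-cluster match touches $[a']$ or $[b']$. The three imbalances then force a match from $[a']$ to $[a]$, one from $[a]$ to $[b]$, and one from $[b]$ to $[b']$. Together they cost $26+100+26+O(\rho)=152+O(\rho)$. The same six points can be paired from $[a']$ to $[b']$, inside $[a]$ and inside $[b]$, at cost $144+O(\rho)$. For small $\rho$ this contradicts optimality. Hence, with probability bounded away from zero, some cross-cluster match has an endpoint outside $A_\epsilon\cup B_\epsilon$.

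\subsection{Clusters on a line}\label{supp:line}

Place atoms of positive masses $p_1,\dots,p_m$ at $1,\dots,m\in\R$, and take $\Delta=1/4$. The batches $\{1,2\}$ and $\{2,3\}$ are optimally matched by $1\mapsto2$ and $2\mapsto3$. This gives two cross-cluster matches, whereas GGYSC Lemma 3.3 predicts $\frac12\sum_i|r_i-s_i|=1$.

For random batches, Lemma \ref{lem:short} with $\delta<1$ shows that with high probability every atom $j$ carries a match $(j,j)$. Then no match jumps over an atom $j$, since exchanging partners with $(j,j)$ would be cheaper. Each cross-cluster match thus spans exactly one gap, and there are at least $\sum_{j<m}\big|\sum_{i\le j}(r_i-s_i)\big|$ of them. With $F_j=p_1+\dots+p_j$, the central limit theorem and Fatou's lemma give
\[
\liminf_{k\to\infty}\ \sqrt{2k}\ \E[\text{fraction of cross-cluster matches}]\ \ge\ \sqrt{8/\pi}\,\sum_{j<m}\sqrt{F_j(1-F_j)} .
\]
As $p_1,p_m\to\frac12$, the right side tends to $\sqrt{2/\pi}\,(m-1)$, while $\sum_i\sqrt{p_i(1-p_i)}\to1$. So the constant $m-1$ in Theorem \ref{thm:count} is optimal up to the factor $\sqrt{2/\pi}$.

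\end{document}
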